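\documentclass[a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Cv}{\mathcal{C}}

\begin{document}

\title{A Sharp Solvability Criterion in the Time-Inconsistent Mean-Variance Problem for Jump Diffusions with Random Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study open-loop equilibria of the mean-variance problem with one stock and a deterministic interest rate $r$, when the mean is weighted by $\mu_1(t)X_t+\mu_2(t)$, where $X_t$ is the current wealth, $\mu_1>0$ and $\mu_2\ge0$. Alia, Chighoub and Sohail found an equilibrium for jump diffusions with deterministic coefficients. We determine how far this extends to random coefficients. Fix any square-integrable L\'evy noise with a nonzero Brownian part and a nonzero jump part. Then an equilibrium exists for every bounded predictable risk premium if and only if $t\mapsto\mu_1(t)\exp(-\int_t^Tr)$ is nondecreasing and at most one. The same condition is necessary and sufficient for uniqueness. For markets with a nondegenerate Brownian part, we also find the exact criterion under any prescribed bounds on the product of the jump size and the premium-to-variance ratio. As applications, we compute the solvability threshold of a market with one crash, and we show that the assumption on the Brownian part cannot be dropped.
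\end{abstract}

\textbf{Key words}: Time inconsistency, Mean-variance portfolio selection, Equilibrium control, Jump diffusion, Random coefficients, Non-existence.

\section{Introduction}

The mean-variance investor whose risk tolerance depends on wealth is a basic model of time-inconsistent control. In a market with a bond and a stock driven by a Brownian motion and a Poisson measure, the wealth produced by holding the amount $\pi$ in the stock satisfies
\begin{equation}\label{wealth}
dX_s=\big(r(s)X_s+b_s\pi_s\big)ds+\pi_s\beta_s^{\top}dW_s+\pi_s\int_Z\gamma_s(z)\tilde N(ds,dz),\qquad X_0=x_0,
\end{equation}
where $b$ is the risk premium. At time $t$, with wealth $\xi$, the investor wishes to minimize
\begin{equation}\label{cost}
J(t,\xi,\pi)=\tfrac12\mathrm{Var}^t[X_T]-\big(\mu_1(t)\xi+\mu_2(t)\big)\E^t[X_T].
\end{equation}
These objectives conflict with each other as $t$ varies, so one looks for a Nash equilibrium between the investor's successive selves.

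The model has three sources of difficulty: the wealth-dependent weight, the jumps, and the randomness of the coefficients. Each pair of them has been treated. For $\mu_1=0$ and constant $\mu_2$, Czichowsky \cite{Cz} solved the problem in semimartingale markets through the F\"ollmer--Schweizer decomposition of the mean-variance tradeoff. The wealth-dependent weight goes back to Bj\"ork, Murgoci and Zhou \cite{BMZ}. For constant weights of any size, Hu, Jin and Zhou \cite{HJZ1,HJZ2} proved existence and uniqueness of the open-loop equilibrium in a complete Brownian market with a bounded random premium; see also Wang \cite{Wang}. Alia, Chighoub and Sohail \cite[Section 5.1]{ACS} introduced jumps and time-dependent weights, and obtained an equilibrium for all positive continuous weights when the coefficients are deterministic. Sun and Guo \cite{SG} characterized equilibria in the presence of both jumps and random coefficients, but their mean-variance strategy, like that of Alia \cite{Alia}, is constructed for deterministic coefficients. We know of neither an existence theorem on arbitrary horizons nor a counterexample with all three features present. A recent non-solvability example in time-inconsistent LQ control \cite{Inf} concerns a different setting, with an infinite horizon, non-exponential discounting and two state variables.

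This paper shows that the three features can be combined only under a restriction on the preferences, and identifies the restriction exactly. It involves the discounted weight
\begin{equation}\label{kappa}
\kappa(t)=\mu_1(t)\,e^{-\int_t^Tr(s)ds}.
\end{equation}
Let $r$ be deterministic, the coefficients bounded, and the Brownian part nondegenerate. If $\kappa$ is nondecreasing and $\kappa(T)\le1$, there is exactly one equilibrium. For any other positive continuous $\kappa$, and any square-integrable L\'evy noise with both a Brownian and a jump part, there is a premium taking at most five values for which no equilibrium exists. For a second such premium, every strategy on an initial time interval extends to an equilibrium. We also find the criteria which interpolate between this situation and the market without jumps, where there is no restriction. Thus the two features added in \cite{ACS}, jumps and a time-dependent weight, interact once the premium is random.

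The proofs follow the slope $M$ of $\E^t[X_T]$ as a function of the current (capitalized) wealth. Without jumps this slope is positive. A jump can reverse the order of two investors' wealths, and this can drive $M$ to zero. Our criterion is the condition for a deterministic barrier to keep $M$ away from zero.

Section 2 sets up the model. Section 3 states the criterion and proves its sufficiency. Section 4 constructs the counterexamples which prove its necessity. Section 5 treats a market with one crash and pure jump markets. Two technical lemmas are proved in the Appendix.

\section{Problem setting}

Let $(\F_t)_{t\in[0,T]}$ be the augmented filtration of a $d$-dimensional Brownian motion $W$ and an independent Poisson measure $N$ on $[0,T]\times Z$, where $Z\subset\mathbb R\setminus\{0\}$. The intensity of $N$ is $\theta(dz)dt$, with $\theta$ nonzero and $\sigma$-finite, and $\tilde N$ is the compensated measure.

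\subsection{Notations}

\begin{itemize}
\item $\E^t$, $\mathrm{Var}^t$ and $\mathrm{Cov}^t$ are conditional on $\F_t$.
\item $dL_t=\beta_t^\top dW_t+\int_Z\gamma_t(z)\tilde N(dt,dz)$, \ $\rho_t=|\beta_t|^2+\int_Z\gamma_t^2\,d\theta$, \ and $\lambda_t=b_t/\rho_t$.
\item If the martingale part of a special semimartingale $\eta$ is locally square-integrable and equals $\int\Lambda^\top dW+\iint\Gamma\,d\tilde N$, then
\[
\Cv[\eta]=\beta^\top\Lambda+\int_Z\gamma\Gamma\,d\theta=\frac{d\langle\eta,L\rangle}{dt}.
\]
\item $C$ is a positive constant which may change from line to line. Left limits are omitted in relations holding $dt\otimes d\mathbb P$-a.e.
\end{itemize}

We use two standard facts, see \cite{TL}. Every locally square-integrable martingale has a representation of the above form. A BSDE driven by $W$ and $\tilde N$, with square-integrable data and a generator uniformly Lipschitz in $(\eta,\Lambda,\Gamma)\in\mathbb R\times\mathbb R^d\times L^2(\theta)$, has a unique square-integrable solution.

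\subsection{Problem statement}

Throughout, $x_0>0$, and $r,\mu_1,\mu_2$ are deterministic and continuous, with $\mu_1>0$ and $\mu_2\ge0$. A \emph{market} is a triple $(b,\beta,\gamma)$. We always assume (H1) below, and we assume (H2) where indicated.
\begin{enumerate}
\item[\textbf{(H1)}] $b,\beta,\gamma$ are predictable, $\gamma>-1$, and $b$, $\rho$, $1/\rho$ are bounded.
\item[\textbf{(H2)}] $|\beta|^2\ge\delta$ for a constant $\delta>0$.
\end{enumerate}
Under (H1)--(H2), a bounded change of the drift of $W$ gives an equivalent martingale measure, so there is no arbitrage.

A strategy $\pi$ is admissible if it is predictable and $\E\int_0^T\pi_t^2dt<\infty$. Strategies which agree $dt\otimes d\mathbb P$-a.e. are identified. As in \cite{ACS,HJZ1} there is no solvency constraint, so the wealth and the weight in \eqref{cost} may become negative.

Put $R(t)=e^{\int_t^Tr(s)ds}$, $Y=RX$ and $u=R\pi$. Then
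\begin{equation}\label{Y}
dY_t=u_t(b_tdt+dL_t),\qquad Y_T=X_T,\qquad\mu_1(t)X_t=\kappa(t)Y_t .
\end{equation}

\section{Characterization of equilibrium strategies}

We use the definition of \cite{ACS}, with a lower limit in place of the limit, as in \cite{HJZ2}. Our non-existence results therefore hold under either convention.

\begin{definition}
An admissible $\pi$, with wealth $X$, is an (open-loop Nash) \emph{equilibrium} if, for all $t\in[0,T)$, $v\in L^2(\F_t)$ and $\varepsilon_j\downarrow0$,
\[
\liminf_{j\to\infty}\frac1{\varepsilon_j}\Big\{J\big(t,X_t,\pi+v1_{(t,t+\varepsilon_j]}\big)-J(t,X_t,\pi)\Big\}\ge0\quad\text{a.s.}
\]
\end{definition}

\subsection{The equilibrium condition}

The next lemma is the form which the maximum principles of \cite{ACS,HJZ2,SG} take in our model. We include the short proof.

\begin{lemma}\label{char}
An admissible strategy is an equilibrium if and only if the martingale $m_t=\E^t[Y_T]$ satisfies
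\begin{equation}\label{eq}
\Cv[m]=(\kappa Y+\mu_2)\,b,\qquad dt\otimes d\mathbb P\text{-a.e.}
\end{equation}
\end{lemma}

\begin{proof}
Put $w=\kappa Y+\mu_2$ and $D=R(\Cv[m]-wb)$. The perturbation adds $v\Delta$ to $X_T$, where $\Delta=\int_t^{t+\varepsilon}R(b\,ds+dL)$. It changes the cost by $v\Xi+\frac12v^2\mathrm{Var}^t[\Delta]$, where $0\le\mathrm{Var}^t[\Delta]\le C\varepsilon$ and
\[
\Xi=\mathrm{Cov}^t[Y_T,\Delta]-w_t\E^t[\Delta]
=\E^t\int_t^{t+\varepsilon}D_sds+\E^t\int_t^{t+\varepsilon}R(s)b_s(m_s-m_t+w_s-w_t)\,ds .
\]
The last term is $o(\varepsilon)$ a.s., by right continuity and conditional dominated convergence. Hence $D=0$ is sufficient.

Conversely, for a.e.\ $t$ we have $\varepsilon^{-1}\int_t^{t+\varepsilon}D_sds\to D_t$ in $L^1(\Omega)$, by Lebesgue's theorem for Bochner integrals. Then $\Xi/\varepsilon\to D_t$ a.s.\ along some sequence. For an equilibrium we get $vD_t+Cv^2\ge0$ for all rational $v$, and so $D_t=0$.
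\end{proof}

\subsection{The solvability criterion}

For $k_-,k_+\in[0,\infty]$, let $\mathfrak M(k_-,k_+)$ be the class of markets satisfying (H1)--(H2) and
\[
-k_-\le\lambda_t\gamma_t(z)\le k_+ .
\]
Define
\[
q_-=\frac{k_-}{1+k_-},\qquad q_+=\Big(1-\frac1{k_+}\Big)^+,
\]
with $q_\pm=1$ when $k_\pm=\infty$, and $q_+=0$ when $k_+=0$. The following two theorems are our main results.

\begin{theorem}\label{main}
The following statements are equivalent.
\begin{enumerate}
\item[(a)] Every market in $\mathfrak M(k_-,k_+)$ has at least one equilibrium.
\item[(b)] Every market in $\mathfrak M(k_-,k_+)$ has at most one equilibrium.
\item[(c)] For all $0\le s\le t\le T$,
\begin{equation}\label{crit}
q_-\kappa(t)\le1\qquad\text{and}\qquad q_-q_+\kappa(s)\le\kappa(t).
\end{equation}
\end{enumerate}
\end{theorem}

If $k_-=0$, and in particular if the stock has no jumps, \eqref{crit} always holds. If $k_+\le1$ and $0<k_-<\infty$, which covers a positive premium with downward jumps, it reads $\max\kappa\le1+1/k_-$. If $k_-=k_+=\infty$, it reads
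\begin{equation}\label{mono}
\kappa\text{ is nondecreasing and }\kappa(T)\le1 .
\end{equation}
Condition \eqref{mono} remains necessary when the noise is fixed in advance.

\begin{theorem}\label{fixed}
Fix a constant vector $\beta\ne0$ and a nonzero function $\gamma_0\in L^2(\theta)$ with $\gamma_0>-1$. If \eqref{mono} holds, the market $(b,\beta,\gamma_0)$ has exactly one equilibrium for every bounded predictable $b$. If \eqref{mono} fails, there are $t_0\in(0,T)$ and two predictable premiums, each taking at most five values, such that
\begin{enumerate}
\item[(i)] for the first, there is no equilibrium, whatever $x_0>0$ and $\mu_2\ge0$ are;
\item[(ii)] for the second, every admissible strategy on $[0,t_0]$ extends to an equilibrium.
\end{enumerate}
\end{theorem}

We prove sufficiency here and necessity in Section 4. As is usual for forward-backward equations (see \cite{MWZZ}), we solve on short intervals and then control the slope of the decoupling field.

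Let $s\le s'$, $\xi\in L^2(\F_s)$, $G\in L^\infty(\F_{s'})$ and $\zeta\in L^2(\F_{s'})$. The \emph{local problem} is to find a square-integrable predictable $u$ on $(s,s']$ such that
\begin{equation}\label{local}
Y_t=\xi+\int_s^tu\,(b\,d\tau+dL),\qquad m_t=\E^t[GY_{s'}+\zeta],\qquad\Cv[m]=(\kappa Y+\mu_2)b .
\end{equation}
It is \emph{homogeneous} if $\zeta=0$ and $\mu_2=0$. The next two lemmas are proved in Appendices \textbf{A.1} and \textbf{A.2}.

\begin{lemma}\label{short}
Let $0<a\le1\le A$. There are $h_0>0$ and $K\ge A$ such that, whenever $s'-s\le h_0$ and $a\le G\le A$, problem \eqref{local} has a unique solution. It satisfies $m_s=M_s\xi+\eta_s$, where $\eta_s\in L^2(\F_s)$ is the value of $m_s$ for $\xi=0$, and $M_s$ is its value in the homogeneous problem with $\xi=1$. Moreover,
\begin{equation}\label{rough}
\operatorname{ess\,inf}G-K\sqrt{s'-s}\le M_s\le K .
\end{equation}
\end{lemma}

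The bounds \eqref{rough} deteriorate under iteration. The following lemma gives bounds which do not.

\begin{lemma}[Barrier]\label{barrier}
Assume (H2). Let $\ell:[0,T]\to(0,1]$ be continuous and nondecreasing, with
\begin{equation}\label{bar}
\ell(t)+\big(\kappa(t)-\ell(t)\big)\lambda_t\gamma_t(z)\ge0 .
\end{equation}
There are $C_0\ge0$ and $h\in(0,h_0]$, where $h_0$ corresponds to $a=\ell(0)$ and $A=e^{C_0T}$, such that for $0\le s'-s\le h$,
\[
\ell(s')\le G\le e^{C_0(T-s')}\quad\Longrightarrow\quad\ell(s)\le M_s\le e^{C_0(T-s)} .
\]
\end{lemma}

\begin{proof}[Proof of sufficiency in Theorems \ref{main} and \ref{fixed}]
Assume \eqref{crit} and take a market in $\mathfrak M(k_-,k_+)$. Put
\[
\ell(t)=\max\Big\{\min\{1,\min_{[0,T]}\kappa\},\ q_-\max_{[0,t]}\kappa\Big\}.
\]
This function is continuous and nondecreasing, with $0<\ell\le1$, $\ell\ge q_-\kappa$ and $q_+\ell\le\kappa$. The inequality $\ell(1-y)+\kappa y\ge0$ is clear for $y\in[0,1]$. It follows from $\ell\ge q_-\kappa$ for $-k_-\le y<0$, and from $q_+\ell\le\kappa$ for $1<y\le k_+$. Thus \eqref{bar} holds.

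Take a partition $0=s_0<\dots<s_n=T$ with mesh at most $h$, and put $(G_n,\zeta_n)=(1,0)$. Recursively, let $(G_{i-1},\zeta_{i-1})$ be the pair $(M_{s_{i-1}},\eta_{s_{i-1}})$ of the local problem on $[s_{i-1},s_i]$ with data $(G_i,\zeta_i)$. By Lemma \ref{barrier}, $\ell(s_i)\le G_i\le e^{C_0(T-s_i)}$ at every stage, so the recursion is well defined.

Now solve the local problems forward, starting from $Y_0=R(0)x_0$. The martingales $m$ of adjacent intervals agree at $s_i$, where both equal $G_iY_{s_i}+\zeta_i$. Together they form the martingale $\E^t[Y_T]$, and \eqref{eq} holds. This gives an equilibrium.

For an arbitrary equilibrium, backward induction with Lemma \ref{short} gives $m_{s_i}=G_iY_{s_i}+\zeta_i$ for all $i$. Forward induction and local uniqueness then identify it with the one just constructed.
\end{proof}

\section{Linear feedback controls and counterexamples}

We now build markets in which the slope can be computed. Consider on $[s,T]$ the equation
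\begin{equation}\label{ric}
\left\{\begin{aligned}
&dM_t=-\frac{(\kappa b-c)(Mb+c)}{V}\,dt+\int_Z\Gamma_t(z)\tilde N(dt,dz),\qquad M_T=1,\\
&c=\int_Z\gamma\Gamma\,d\theta,\qquad V=M_-\rho+\int_Z\gamma^2\Gamma\,d\theta .
\end{aligned}\right.
\end{equation}
For deterministic coefficients it is solved by $\Gamma=0$ and $M_t=1+\int_t^T\kappa b^2/\rho\,d\tau$, which is the function in \cite[(5.9)]{ACS} divided by $R^2$.

\subsection{Verification lemma}

The following argument adapts the uniqueness proofs of \cite{HJZ2}. It requires no sign condition on $M$.

\begin{lemma}\label{ver}
Suppose that \eqref{ric} has a solution on $[s,T]$ with $M$, $\Gamma$, $\int\Gamma^2d\theta$ and $1/V$ bounded. Let $\eta$ solve the Lipschitz BSDE
\begin{equation}\label{eta}
d\eta_t=-\frac{Mb+c}{V}\big(\mu_2b-\Cv[\eta]\big)dt+d(\text{martingale}),\qquad\eta_T=0 .
\end{equation}
Then, for each initial value $Y_s\in L^2(\F_s)$, exactly one admissible $u$ satisfies \eqref{eq} on $[s,T]$, and
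\begin{equation}\label{fb}
u=\frac{(\kappa b-c)Y_-+\mu_2b-\Cv[\eta]}{V},\qquad m=MY+\eta .
\end{equation}
If $\mu_2=0$, then $\eta=0$.
\end{lemma}

\begin{proof}
For any admissible $u$, It\^o's product rule shows that $MY$ has a square-integrable martingale part, that its drift is $(Mb+c)\big(u-(\kappa b-c)Y/V\big)$, and that $\Cv[MY]=cY+Vu$.

If \eqref{eq} holds, put $\bar\eta=m-MY$. Then $\Cv[\bar\eta]=(\kappa Y+\mu_2)b-cY-Vu$, which is the formula for $u$ with $\bar\eta$ in place of $\eta$. Substituting it into the drift shows that $\bar\eta$ solves \eqref{eta}. Hence $\bar\eta=\eta$.

Conversely, the feedback \eqref{fb} turns \eqref{Y} into a Lipschitz SDE, whose unique solution gives an admissible $u$. For this $u$, the process $MY+\eta$ is a martingale with terminal value $Y_T$, and it satisfies \eqref{eq}.
\end{proof}

\subsection{Proof of necessity in Theorems \ref{main} and \ref{fixed}}

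Suppose that \eqref{crit} fails; for Theorem \ref{fixed}, take $k_\pm=\infty$. We construct a market in which a jump during one of two short time windows brings a large premium later on. Going backward in time, one window lowers the slope from $1$ to a level $p$, and the other lowers it from $p$ to $0$.

\medskip\noindent\textbf{Step 1: the level $p$.} There are $0<t_1<t_2<T$ and $p\in(0,1]$ such that
\[
p<q_-\kappa(t_1),\qquad\text{and either}\quad p=1\quad\text{or}\quad\kappa(t_2)<q_+p .
\]
Indeed, if the first inequality of \eqref{crit} fails somewhere, take $p=1$. Otherwise the second fails for some $t_1<t_2$, and we choose $p$ with $\kappa(t_2)/q_+<p<q_-\kappa(t_1)\le1$. By continuity, the times can be taken in $(0,T)$. When $p=1$, the objects $y_2,\mathcal R_2,b_2$ below are omitted and $I_2=\emptyset$.

Choose finite $y_1\in[-k_-,0)$ and $y_2\in(1,k_+]$ with
\[
p<\frac{|y_1|}{1+|y_1|}\kappa(t_1),\qquad\kappa(t_2)<\Big(1-\frac1{y_2}\Big)p .
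\]
Then there are $\sigma>0$ and $0<h<\min\{t_1,t_2-t_1\}$ such that
\begin{equation}\label{rect}
x+(\kappa(t)-x)y_i\le-\sigma\qquad\text{for }(t,x)\in\mathcal R_i,
\end{equation}
where $\mathcal R_1=[t_1-h,t_1]\times[0,p]$ and $\mathcal R_2=[t_2-h,t_2]\times[p,1]$.

\medskip\noindent\textbf{Step 2: the parameters.} Let $\beta\neq0$ be constant, let $\gamma_0\in L^2(\theta)$, and let $Z_0\subset\{\gamma_0\neq0\}$ satisfy $0<\theta(Z_0)<\infty$. Put $\rho_0=|\beta|^2+\int_Z\gamma_0^2d\theta$ and $\nu_j=\int_{Z_0}\gamma_0^j\,d\theta$ for $j=0,1,2$. For $H>1$, writing $U=H-x$, define
\begin{equation}\label{F}
\begin{aligned}
F(t,x;b)&=\nu_0U+\frac{(\kappa(t)b-\nu_1U)(xb+\nu_1U)}{x\rho_0+\nu_2U}\\
&=\frac{(\nu_0\nu_2-\nu_1^2)U^2+\big[\nu_0\rho_0x+\nu_1b(\kappa(t)-x)\big]U+\kappa(t)xb^2}{x\rho_0+\nu_2U}.
\end{aligned}
\end{equation}
For $x\ge0$ the denominator is at least $\nu_2H$. We choose the parameters so that
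\begin{equation}\label{desc}
F(t,x;b_i)\le-1/h\qquad\text{on }\mathcal R_i .
\end{equation}

\emph{For Theorem \ref{main}}, fix $\beta\neq0$ and any set $Z_0$ of finite positive measure. Take $\gamma_0=-g1_{Z_0}$ with $0<g<1$, and $b_i=-y_i\rho_0/g$. Then $\nu_0\nu_2=\nu_1^2$, and uniformly on $\mathcal R_i$,
\[
\lim_{H\to\infty}F(t,x;b_i)=\frac{\rho_0}{g^2}\big[x+(\kappa(t)-x)y_i\big]\le-\frac{\sigma|\beta|^2}{g^2}.
\]
Taking first $g$ small and then $H$ large gives \eqref{desc}.

\emph{For Theorem \ref{fixed}}, $\beta$ and $\gamma_0$ are given. Take $b_i=\epsilon y_i\nu_1H$ with $\epsilon>0$. If $\nu_1\ne0$, then uniformly on $\mathcal R_i$,
\[
\lim_{H\to\infty}\frac{F(t,x;b_i)}H=\frac{\nu_1^2}{\nu_2}\Big[\frac{\nu_0\nu_2}{\nu_1^2}-1+\epsilon y_i(\kappa(t)-x)+\epsilon^2y_i^2\kappa(t)x\Big].
\]
By \eqref{rect}, $y_i(\kappa(t)-x)\le-\sigma$. Fix $\epsilon$ so small that the last two terms in the bracket add up to at most $-\epsilon\sigma/2$. Next fix $\epsilon'>0$ with $(1+\epsilon')^2<1+\epsilon\sigma/4$. Countably many sets $\{1\le\gamma_0/g\le1+\epsilon'\}$, $g\ne0$, cover $\{\gamma_0\ne0\}$, and each has finite measure. Let $Z_0$ be one of positive measure. Then $\nu_1\neq0$ and $\nu_0\nu_2/\nu_1^2\le(1+\epsilon')^2$. The bracket is therefore at most $-\epsilon\sigma/4$, and \eqref{desc} holds for large $H$.

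\medskip\noindent\textbf{Step 3: the market.} We define a continuous function $x(\cdot)$ backward from $x(t_2)=1$. If $p<1$, solve $-\dot x=F(t,x;b_2)$ until $x$ reaches $p$. By \eqref{desc} this happens at a time $t_2'\ge t_2-h$, and we put $I_2=(t_2',t_2]$. Keep $x=p$ down to $t_1$. Then solve $-\dot x=F(t,x;b_1)$ until $x$ reaches $0$. This happens at a time $t_0\ge t_1-h>0$. Put $I_1=(t_0,t_1]$ and $I=I_1\cup I_2$.

Let $\tau$ be the time of the first atom of $N$ in $I\times Z_0$, with $\tau=\infty$ if there is none. Take $\gamma_t=\gamma_01_I(t)$ for Theorem \ref{main}, and $\gamma_t=\gamma_0$ for Theorem \ref{fixed}. In both cases $\rho$ is deterministic and equals $\rho_0$ on $I$. Choose $b_3$ with $b_3^2\int_{t_2}^T\kappa/\rho\,dt=H-1$. For $b_0\in\{0,1\}$, set
\[
b_t=b_01_{[0,t_0]}(t)+\big(b_11_{I_1}(t)+b_21_{I_2}(t)\big)1_{\{t\le\tau\}}+b_31_{(t_2,T]}(t)1_{\{\tau\le t_2\}} .
\]
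This premium is predictable and takes at most five values. In the case of Theorem \ref{main} we have $\lambda\gamma\in\{0,y_1,y_2\}$, so the market lies in $\mathfrak M(k_-,k_+)$.

Define $\Gamma_t(z)=(H-x(t))1_{Z_0}(z)$ for $t\in I$ with $t\le\tau$, and $\Gamma=0$ otherwise. Put
\[
M_t=\begin{cases}x(t)1_{\{t<\tau\}}+H1_{\{t\ge\tau\}},&t_0\le t\le t_2,\\[1mm]
1+1_{\{\tau\le t_2\}}\,b_3^2\int_t^T\kappa/\rho\,ds,&t_2\le t\le T.\end{cases}
\]
For $t\in I$ with $t\le\tau$, we have $dM=(\dot x+\nu_0U)dt+\int\Gamma\,d\tilde N$, $c=\nu_1U$ and $V=x\rho_0+\nu_2U\ge\nu_2H$. So \eqref{ric} holds there, by \eqref{F}. Elsewhere on $(t_0,T]$ we have $c=0$ and $V=M_-\rho\ge p|\beta|^2$, and \eqref{ric} reduces to $\dot M=-\kappa b^2/\rho$, which also holds. Thus Lemma \ref{ver} applies on $[t_0,T]$, with $M_{t_0}=0$.

\medskip\noindent\textbf{Step 4: conclusion.} The coefficients of \eqref{eta} on $(t_0,T]$ are predictable for the filtration generated by the increments of $W$ and $N$ after $t_0$. The solution in that filtration is also a solution in $(\F_t)$. By uniqueness, $\eta_{t_0}$ is deterministic.

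By Lemma \ref{ver}, every admissible strategy on $[0,t_0]$ has exactly one continuation satisfying \eqref{eq} on $[t_0,T]$, and for it $m_{t_0}=\eta_{t_0}$. The martingale $m$ is therefore constant on $[0,t_0]$. On this interval, \eqref{eq} becomes
\[
(\kappa Y+\mu_2)\,b_0=0 .
\]
If $b_0=0$, this holds for every strategy, which proves (ii). If $b_0=1$, right continuity at $t=0$ would give $\mu_1(0)x_0+\mu_2(0)=0$. This is false, which proves (i). In the case of Theorem \ref{main}, the same two markets show that (b) and (a) fail. \qed

\section{Some applications}

\subsection{A market with one crash}

The premiums of Section 4 were tuned to give $M_{t_0}=0$. Non-existence also occurs without tuning, in a time-homogeneous model.

Let $d=1$, $r=0$, $\mu_1\equiv\mu>0$ and $\mu_2=0$. Let $N$ be a Poisson process of rate $\nu$, with first jump time $\tau$. At time $\tau$ the stock loses a fraction $g\in(0,1)$ of its value, and the premium changes:
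\[
\beta_t\equiv\beta>0,\qquad\gamma_t=-g1_{\{t\le\tau\}},\qquad b_t=b_01_{\{t\le\tau\}}+b_11_{\{t>\tau\}},\qquad b_0,b_1>0 .
\]
Put $\rho_0=\beta^2+\nu g^2$ and $k=b_0g/\rho_0$.

\begin{theorem}
If $\mu\le1+1/k$, there is exactly one equilibrium for all $b_1$ and $T$. If $\mu>1+1/k$, then for every sufficiently large $b_1$ there is $T_*\in(0,\infty)$ such that, for all $x_0>0$, there is exactly one equilibrium when $T<T_*$ and none when $T\ge T_*$.
\end{theorem}

\begin{proof}
The market lies in $\mathfrak M(k,0)$, so the first claim follows from Theorem \ref{main}.

Let $\mu>1+1/k$, and let $s$ denote the time to maturity. Put $H(s)=1+\mu b_1^2s/\beta^2$ and consider
\begin{equation}\label{crash}
x'=\frac{\nu\rho_0(H-x)\big[(1+k)x-\mu k\big]+\mu b_0^2x}{V},\qquad V=\beta^2x+\nu g^2H,\qquad x(0)=1 .
\end{equation}
Let $[0,T_*)$ be the maximal interval on which the solution exists with $V>0$. By the computation \eqref{F}, the process
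\[
M_t=x(T-t)1_{\{t<\tau\}}+H(T-t)1_{\{t\ge\tau\}}
\]
satisfies the hypotheses of Lemma \ref{ver} on $[t,T]$ whenever $T-t<T_*$. This settles the case $T<T_*$.

We next show that $T_*<\infty$ for large $b_1$. Fix $p$ with $1<p<\mu k/(1+k)$, and view the right side of \eqref{crash} as a function of $(x,H)\in[0,p]\times[1,\infty)$. It does not involve $b_1$, and it is bounded by a constant $C_*$. As $H\to\infty$ it converges uniformly to $\rho_0g^{-2}[(1+k)x-\mu k]$. Hence it lies below a negative constant for $H\ge H_*$, say. Take $b_1$ so large that $H((p-1)/C_*)\ge H_*$. Then $x$ reaches $0$ in finite time without exceeding $p$.

When $x\le0$ we have $0<V\le\nu g^2(H-x)$, and so
\[
x'\le\rho_0g^{-2}\big[(1+k)x-\mu k\big]<0 .
\]
If $T_*$ were infinite, $-x$ would grow exponentially, whereas $V>0$ bounds it by a linear function. So $T_*<\infty$. Near $T_*$ the function $x$ is negative, monotone and bounded, and maximality gives $V(T_*-)=0$. Since $(V^2)'=2\beta^2Vx'+2\nu g^2VH'$ is bounded, $V(s)^2\le C(T_*-s)$.

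Now let $T\ge T_*$ and $t_*=T-T_*$, and suppose that $u$ is an equilibrium. For $t_*<t\le\tau$ with $t$ close to $t_*$, formula \eqref{fb} gives
\[
u_t^2=\Big(\frac{\mu b_0+\nu g(H-x)}V\Big)^2(T-t)\;Y_{t-}^2\ge\frac{Y_{t-}^2}{C(t-t_*)} .
\]
As $\int u^2dt<\infty$ and $Y$ is right-continuous, $Y_{t_*}=0$ a.s.\ on $\{\tau>t_*\}$.

Let $D$ be the stochastic exponential of $-\vartheta W-\tilde N$, where $\vartheta=(b_0+\nu g)/\beta$. It is a square-integrable martingale which vanishes from $\tau$ on. Up to $\tau$, the drift of $DY$ is $Du(b_0-\vartheta\beta+\nu g)=0$. Since $\sup|DY|$ is integrable, $DY$ is a martingale. Hence $x_0=\E[D_{t_*}Y_{t_*}]=0$, a contradiction.
\end{proof}

\subsection{Pure jump markets}

For deterministic coefficients, \cite{ACS} needs only a positive lower bound on $\rho$. For a random premium, this bound cannot replace (H2), however small $\mu_1$ is.

\begin{theorem}
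Let $\theta$ be finite, $\beta=0$ and $\mu_2=0$. Let $\gamma\in L^2(\theta)$ be a fixed function with $\gamma>-1$ and $\int_Z\gamma\,d\theta\ne0$. For every continuous $\mu_1>0$ there is a predictable premium taking two values for which no equilibrium exists, whatever $x_0>0$ is.
\end{theorem}

If $\gamma$ takes both signs on sets of positive measure, this market has no arbitrage. Indeed, a bounded increase of the intensity on one of these sets removes the drift.

\begin{proof}
Put $\nu_0=\theta(Z)$ and $\nu_1=\int\gamma\,d\theta$. Take $j\ge2$ with $j\nu_1^2/\rho\ge\nu_0$. We use \eqref{F} with $Z_0=Z$, $H=1$ and $b=j\nu_1$; its denominator is then the constant $\rho$. In terms of $y=x-1$, the equation $-\dot x=F$, $x(T)=1$, becomes
\[
-\dot y=-\nu_0y+\frac{\nu_1^2}\rho(\kappa j+y)\big(j+(j-1)y\big),\qquad y(T)=0 .
\]
For $y\ge0$ the right side is at least $(\nu_1^2/\rho)(j^2\min\kappa+y^2)$. So $y$ explodes backward within a time $O(1/j)$. For large $j$ there is thus $t_0\in(0,T)$ with $x(t)\to+\infty$ as $t\downarrow t_0$.

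Let $\tau$ be the first jump time of $N$ after $t_0$, and put $b_t=j\nu_11_{\{t_0<t\le\tau\}}$. Lemma \ref{ver} applies on every $[s,T]$ with $s>t_0$, with $M_t=x(t)1_{\{t<\tau\}}+1_{\{t\ge\tau\}}$ and $V=\rho$. Any equilibrium therefore satisfies $m_t=x(t)Y_t$ for $t_0<t<\tau\wedge T$. Letting $t\downarrow t_0$ gives $Y_{t_0}=0$ a.s. But $b=0$ on $[0,t_0]$, so $\E[Y_{t_0}]=R(0)x_0>0$.
\end{proof}

\noindent{\Large Conclusion and future work.} \textit{With one stock, a deterministic interest rate and a nondegenerate Brownian part, condition \eqref{crit} describes exactly the preferences for which the mean-variance result of \cite{ACS} extends to all markets of the class $\mathfrak M(k_-,k_+)$. We leave open the classification of the pure jump noises for which \eqref{mono} is sufficient, and the analogue of \eqref{crit} for several stocks with finite $k_\pm$.}

\section{Appendix: Additional proofs}

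\textbf{A.1. Proof of Lemma \ref{short}.} Put $h=s'-s\le1$. Here $C$ depends only on $a$, $A$, $\max\kappa$ and the bounds in (H1). Let $\mathcal H$ be the Hilbert space of predictable processes on $(s,s']$ with norm $\|\phi\|^2=\E\int\rho\phi^2dt$. Write $L^\phi_t=\int_s^t\phi\,dL$ and $B^\phi_t=\int_s^t\phi b\,d\tau$. Then
\[
\E[(L^\phi_{s'})^2]=\|\phi\|^2,\qquad\E\Big(\int_s^{s'}|\phi b|\,dt\Big)^2\le Ch\|\phi\|^2 .
\]
Since $\E[m_{s'}L^\phi_{s'}]=\E\int\Cv[m]\phi\,dt$, problem \eqref{local} is equivalent to
\begin{equation}\label{weak}
\E\big[(GY_{s'}+\zeta)L^\phi_{s'}\big]=\E\int_s^{s'}(\kappa Y+\mu_2)b\phi\,dt\quad\text{for all }\phi\in\mathcal H,\qquad Y=\xi+L^u+B^u .
\end{equation}
The part of \eqref{weak} which involves $u$ is the bounded bilinear form
\[
\mathfrak a(u,\phi)=\E\big[G(L^u_{s'}+B^u_{s'})L^\phi_{s'}\big]-\E\int_s^{s'}\kappa(L^u+B^u)b\phi\,dt .
\]
It satisfies $\mathfrak a(u,u)\ge(a-C\sqrt h)\|u\|^2\ge\frac a2\|u\|^2$ for $h\le h_0$, if $h_0$ is small enough. The Lax--Milgram theorem gives a unique solution, which is linear in $(\xi,\zeta,\mu_2)$. In the homogeneous case, $\|u\|^2\le C\E[\xi^2]$.

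Let $(u,Y,m)$ be the homogeneous solution with $\xi=1$. For $E\in\F_s$, the process $1_Eu$ is the homogeneous solution with $\xi=1_E$. Thus $\|1_Eu\|^2\le C\,\mathbb P(E)$ for all such $E$, and so
\[
\E^s\int_s^{s'}\rho u^2dt\le C,\qquad\E^s\big[\sup_{[s,s']}Y^2\big]\le C .
\]
Consequently, for every $\xi\in L^2(\F_s)$, the process $\xi u$ lies in $\mathcal H$ and is the homogeneous solution starting from $\xi$. By linearity, this proves the affine formula, with $M_s=\E^s[GY_{s'}]$ and $|M_s|\le C$.

Finally, use $1=Y_{s'}-L^u_{s'}-B^u_{s'}$ and \eqref{weak} with $\phi=1_Eu$. We obtain
\[
M_s=\E^s[GY_{s'}^2]-\E^s\int_s^{s'}\kappa Ybu\,dt-\E^s[GY_{s'}B^u_{s'}]\ge\E^s[GY_{s'}^2]-C\sqrt h .
\]
As $\E^s[Y_{s'}^2]\ge(1+\E^s[B^u_{s'}])^2\ge1-C\sqrt h$, the bounds \eqref{rough} follow. \qed

\bigskip\noindent\textbf{A.2. Proof of Lemma \ref{barrier}.} Put
\[
a=\ell(0),\qquad C_0=\frac{\|b\|_\infty^2}{4\delta}\Big(1+\frac{2\max\kappa}a\Big)^2,\qquad A=e^{C_0T},
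\]
and let $h_0,K$ be given by Lemma \ref{short}. Take $h\le h_0$ with $K\sqrt h\le a/4$; it will be reduced once more in Step 4. The constants $C$ and $C_1$ below depend only on $a,K,\delta,\max\kappa$ and the bounds in (H1).

Fix $s'$ and $G$ with $\ell(s')\le G\le e^{C_0(T-s')}$. For $t\in\mathcal I=[(s'-h)^+,s']$, let $M_t$ be the slope of the local problem on $[t,s']$. By \eqref{rough} and the monotonicity of $\ell$,
\begin{equation}\label{eps}
\varepsilon:=\sup_{t\in\mathcal I}\big\|(\ell(t)-M_t)^+\big\|_\infty\le a/4 .
\end{equation}
Fix $s\in\mathcal I$, and let $(u,Y,m)$ be the homogeneous solution on $[s,s']$ with $Y_s=1$.

\medskip\noindent\textbf{Step 1: the dynamics of the slope.} Restricting the solution to $[t,s']$ gives $m_t=M_tY_t$ a.s., for each $t$. The set of triples $(t,y,ky)$ with $\ell(t)-\varepsilon\le k\le K$ is closed. By right continuity, almost surely $(t,Y_t,m_t)$ belongs to it for all $t$. Define
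\[
\bar M_t=m_t/Y_t\ \text{ if }Y_t\ne0,\qquad\bar M_t=1\ \text{ if }Y_t=0 .
\]
Then $m=\bar MY$, $\bar M_s=M_s$, and $\ell-\varepsilon\le\bar M\le K$.

For $j\ge2$ let $\tau_j=\inf\{t\ge s:|Y_t|\le1/j\}\wedge s'$. Before $\tau_j$, the process $\bar M$ is a smooth function of $(Y,m)$. Stopped at $\tau_j$, it therefore differs from a semimartingale by a single jump, and is itself a bounded semimartingale. It jumps only when $(Y,m)$ does, hence only at the totally inaccessible jump times of $N$. So on $[s,\tau_j]$,
\[
d\bar M=d\mathcal A+\Lambda^\top dW+\int_Z\Gamma\,d\tilde N,
\]
with $\mathcal A$ continuous and of finite variation. The predictable set on which $\bar M_-+\Gamma\notin[\ell-\varepsilon,K]$ contains no atom of $N$. It is thus null for $\theta(dz)\,dt\,d\mathbb P$. Put
\[
c=\beta^\top\Lambda+\int_Z\gamma\Gamma\,d\theta,\qquad V=\bar M_-|\beta|^2+\int_Z(\bar M_-+\Gamma)\gamma^2d\theta .
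\]
Then $a\delta/2\le\delta\bar M_-\le V\le K\rho$.

Apply the product rule to $m=\bar MY$. The finite variation part gives $Y_-d\mathcal A+u(\bar Mb+c)dt=0$. The martingale part, together with \eqref{local}, gives $cY+Vu=\kappa Yb$. Since $|Y_-|\ge1/j$ on $(s,\tau_j]$, we obtain there
\begin{equation}\label{dyn}
u=\alpha Y_-,\qquad d\mathcal A=-f\,dt,\qquad\text{where}\quad\alpha=\frac{\kappa b-c}V,\quad f=\frac{(\kappa b-c)(\bar Mb+c)}V .
\end{equation}

\medskip\noindent\textbf{Step 2: $Y$ can reach zero only by a jump.} By \eqref{dyn}, $f\le C-c^2/C$. As $\bar M$ is bounded, localization gives $\E\int_s^{\tau_j}c^2dt\le C(1+h)$ for all $j$. Extend $\alpha$ by zero outside $\bigcup_j(s,\tau_j]$. Then $\E\int\alpha^2dt<\infty$, and on each $[s,\tau_j]$ the process $Y$ coincides with the stochastic exponential of $\int\alpha(b\,dt+dL)$.

By the Dol\'eans-Dade formula, along almost every path the nonzero values of this exponential on $[s,s']$ are bounded away from zero. Hence, almost surely, for all large $j$ either $Y_{\tau_j}=0$, or $\tau_j=s'$ and $Y_{s'}\neq0$. That is,
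\begin{equation}\label{end}
\bar M_{\tau_j}=1\qquad\text{or}\qquad(\tau_j,\bar M_{\tau_j})=(s',G).
\end{equation}

\medskip\noindent\textbf{Step 3: the upper bound.} Using $xy\le(x+y)^2/4$, $V\ge\delta\bar M$ and $\bar M\ge a/2$, we get
\[
f\le\frac{(\kappa+\bar M)^2b^2}{4\delta\bar M}\le C_0\bar M .
\]
So $e^{C_0t}\bar M_t$, stopped at $\tau_j$, is a bounded submartingale. By \eqref{end}, its terminal value is at most $e^{C_0T}$ for all large $j$. Letting $j\to\infty$ gives $M_s\le e^{C_0(T-s)}$.

\medskip\noindent\textbf{Step 4: the lower bound.} We show that $\varepsilon=0$. Passing to a reciprocal is a familiar device for stochastic Riccati equations (compare \cite{HJZ1}); we apply it to the distance from a slightly lowered barrier. Suppose that $\varepsilon>0$, and put
\[
\bar\ell=\ell-2\varepsilon\ge a/2,\qquad P=\bar M-\bar\ell .
\]
Both $P$ and $P+\Gamma$ lie in $[\varepsilon,K]$. It\^o's formula on $[s,\tau_j]$ gives
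\begin{equation}\label{recip}
d\Big(\frac1P\Big)=\frac{(f+Q)\,dt+d\ell}{P^2}+d(\text{local martingale}),\qquad Q=\frac{|\Lambda|^2}P+\int_Z\frac{\Gamma^2}{P+\Gamma}\,d\theta .
\end{equation}
By the Cauchy--Schwarz inequality,
\[
c^2\le Q\Big(P|\beta|^2+\int_Z(P+\Gamma)\gamma^2d\theta\Big)=Q\,(V-\bar\ell\rho).
\]
Since $Vf=\kappa\bar Mb^2+(\kappa-\bar M)bc-c^2$, it follows that
\begin{equation}\label{key}
V(f+Q)\ge\bar\ell\rho\,(Q+\chi c),\qquad\text{where}\quad\chi=\frac{(\kappa-\bar M)\lambda}{\bar\ell},\quad|\chi|\le C .
\end{equation}

We claim that $Q+\chi c\ge-CP$. For the Brownian terms, $|\Lambda|^2/P+\chi\beta^\top\Lambda\ge-P\chi^2|\beta|^2/4$. For the jump terms it suffices to prove, with $w=\chi\gamma$, that
\begin{equation}\label{jump}
\frac{\Gamma^2}{P+\Gamma}+w\Gamma\ge-CP\gamma^2 .
\end{equation}
If $w\ge-1$, the left side equals
\[
(1+w)(P+\Gamma)+\frac{P^2}{P+\Gamma}-(2+w)P\ \ge\ -P\big(\sqrt{1+w}-1\big)^2\ \ge\ -Pw^2,
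\]
which gives \eqref{jump}. If $w<-1$, we use \eqref{bar}. Since $\varepsilon\le P$ and $|\bar M-\ell|=|P-2\varepsilon|\le P$,
\[
\bar\ell(1+w)=\big[\ell+(\kappa-\ell)\lambda\gamma\big]-2\varepsilon-(\bar M-\ell)\lambda\gamma\ge-P(2+|\lambda\gamma|).
\]
The case $w=-1$ and the bound $|\Gamma|\le K$ now give
\[
\frac{\Gamma^2}{P+\Gamma}+w\Gamma\ge-P-K|1+w|\ge-CP(1+|\gamma|).
\]
As $w<-1$ forces $|\gamma|\ge1/C$, we again have \eqref{jump}. This proves the claim.

Since $0<\bar\ell\rho/V\le1$, inequality \eqref{key} yields $f+Q\ge-C_1P$, where $C_1$ does not depend on $h$, $s$, $s'$, $G$ or $\varepsilon$. We may therefore assume that $h$ was chosen with $e^{C_1h}\le4/3$. By \eqref{recip} and $d\ell\ge0$, the process $e^{C_1t}/P_t$, stopped at $\tau_j$, is a bounded submartingale. By \eqref{end}, $\ell\le1$ and $G\ge\ell(s')$, we have $P_{\tau_j}\ge2\varepsilon$ for all large $j$. Hence
\[
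\frac1{P_s}\le\frac{e^{C_1h}}{2\varepsilon}\le\frac2{3\varepsilon},\qquad\text{that is,}\qquad\ell(s)-M_s\le\frac\varepsilon2 .
\]
This holds for every $s\in\mathcal I$, which contradicts the definition \eqref{eps} of $\varepsilon$. So $\varepsilon=0$. \qed

\begin{remark}
Condition \eqref{mono} also gives existence and uniqueness with several stocks. Here $u,b,\gamma$ are vectors, $\beta\beta^\top\ge\delta I$, and $b$ and $\rho=\beta\beta^\top+\int\gamma\gamma^\top d\theta$ are bounded. Take $\ell=\kappa$. Lemmas \ref{char} and \ref{short} and Steps 1--3 change only in notation, with $f=(\kappa b-c)^\top V^{-1}(\bar Mb+c)$. In place of Step 4, put $\Phi=Y(m-\kappa Y)$. By \eqref{local},
\[
d\Phi=\big[(m-\kappa Y)\,b^\top u-\kappa\,u^\top\rho u\big]dt-Y^2d\kappa+d(\text{local martingale}).
\]
The bracket is at most $\psi\Phi$, where $\psi=(\bar M-\kappa)\,b^\top\rho^{-1}b/(4\kappa)$ is bounded. As $\sup|\Phi|$ is integrable, $e^{-\int\psi\,dt}\Phi$ is a supermartingale. Its terminal value is nonnegative, so $M_s-\kappa(s)=\Phi_s\ge0$.
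\end{remark}

\end{document}
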